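# The spectrum of a noisy Koopman matrix: a Wasserstein law without gap or conditioning assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport metrics between dynamical systems are evaluated on the spectra of estimated operators. Their guarantees come from perturbation theory and say little when eigenvalues are close or ill-conditioned. We determine the estimated spectrum in this regime. Let $\hat T=T+A\Xi B$, where $T$ is any $m\times m$ matrix, $A$ and $B$ are any deterministic matrices, and $\Xi$ has independent standardized entries with bounded fourth moments that satisfy a bounded-density condition. We prove that the eigenvalue distribution of $\hat T$ is, in quadratic mean, within 2-Wasserstein distance $CR\sqrt{\log m/m}$ of an explicit deterministic law, where $R$ is $\|T\|$ plus the noise level. The constant depends only on the bounds on the entries, and the rate is optimal up to the factor $\sqrt{\log m}$. No density is needed for white i.i.d. noise whose level is at least an inverse power of $m$ times $\|T\|$. The model covers ridge estimation of linear dynamics from independent snapshot pairs. We deduce a necessary and sufficient condition for consistency of the estimated spectrum in growing dimension with bounded $R$. For Gaussian noise that is not too small, we also find the high-dimensional value of the full-rank Spectral-Grassmann metric.

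## 1 Introduction

A dynamical system observed through data is often summarized by a matrix that advances a dictionary of observables by one time step. The eigenvalues of this Koopman matrix carry the decay rates and frequencies of the system, which makes them a natural basis for comparing systems. The matrix is only known up to estimation noise, however, and it is rarely normal.

**Comparing estimated spectra.** Redman et al. (2024) compare systems by optimal transport between eigenvalues. Germain et al. (2025) add the spectral projectors to the transport cost and obtain the Spectral-Grassmann metric (SGOT). Building on Kostic et al. (2023), they bound its estimation error at fixed rank, with constants that involve the condition numbers and inverse gaps of the eigenvalues. Such bounds degenerate as the number $m$ of modes grows. Some gaps must then be $O(m^{-1/2})$, and condition numbers may be exponentially large. It has remained unclear what these metrics measure in that regime.

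**Spectra of noisy matrices.** Random matrix theory gives partial answers, reviewed in Appendix A. Limit theorems cover convergent sequences of matrices $T$, usually without a rate. Local laws treat pure noise, or bounded $T$ under noise of fixed size in regular parts of the spectrum. Even for $T=0$, the best 2-Wasserstein bound that we know for non-Gaussian entries is $m^{-1/4+\varepsilon}$, and it requires all moments (Jalowy, 2021).

**Contributions.** In Section 3 we prove **a Wasserstein law with rate $\sqrt{\log m/m}$, uniformly over all matrices $T$, all separable noise covariances and all noise levels**. The noise entries must be independent, with four moments and bounded densities. White i.i.d. noise may be discrete if it is not superpolynomially small. The proof rests on a new inequality showing that a random determinant is polynomially close to its root mean square, whatever its deterministic part. We then characterize consistency of the estimated spectrum and, for Gaussian noise, evaluate SGOT in high dimension. Section 4 works out three examples.

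## 2 Background

**Learning Koopman matrices.** Suppose that feature vectors in $\mathbb C^m$ satisfy $y_i=T_0x_i+A\xi_i$ for $i\in[n]$, with inputs $X=(x_1,\dots,x_n)$ independent of the noise $\Xi=(\xi_1,\dots,\xi_n)$. The ridge estimator with parameter $\gamma$ is
$$\hat T=(y_1,\dots,y_n)B=T_0XB+A\Xi B,\qquad B=X^*(XX^*+n\gamma I)^{-1}.$$
Conditionally on $X$, it has the form
$$\hat T=T+A\,\Xi\,B,\qquad T,A\in\mathbb C^{m\times m},\quad B\in\mathbb C^{n\times m},\tag{1}$$
with $T,A,B$ deterministic. For least squares with $XX^*$ invertible, $T=T_0$.

**Optimal transport between spectra.** Write $\mu(T)=\frac1m\sum_j\delta_{\lambda_j}$ for the eigenvalue distribution of $T$, with algebraic multiplicities, and $W_p$ for the Wasserstein distance on $\mathbb C$. For two matrices with simple spectra and unit right and left eigenvectors $f_j,g_j$ and $f'_j,g'_j$, the SGOT distance of order one with weight $\eta\in(0,1)$ is
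$$d_{\mathcal S}(T,T')=\min_{\pi}\frac1m\sum_j\Big[\eta|\lambda_j-\lambda'_{\pi j}|+(1-\eta)\sqrt{2-2|f_j^*f'_{\pi j}|^2|g_j^*g'_{\pi j}|^2}\Big],\tag{2}$$
where $\pi$ runs over permutations. We use the eigenvalues of the matrices themselves. Germain et al. first convert them to generator eigenvalues, a change of coordinates that is singular at zero and is not treated here.

**Logarithmic potentials.** A compactly supported probability measure $\mu$ has potential $U_\mu(z)=\int\log|z-w|^2\,d\mu(w)$. For compactly supported $f$ with Lipschitz gradient,
$$\int f\,d\mu=\frac1{4\pi}\int\Delta f\;U_\mu\,dz,\tag{3}$$
where $dz$ is area measure. We write $D_r$ for the closed disc of radius $r$ about zero, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3 The law of the estimated spectrum

**Problem setting and assumptions.** Consider (1) with $m\ge2$ and any $n\ge1$. Define the noise level and the scale by
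$$\sigma=\min\big(\|A\|\|B\|_F,\ \|A\|_F\|B\|\big),\qquad R=\|T\|+\sigma,$$
and assume $R>0$. The noise satisfies (A1), together with either (A2) or (A3).

**(A1, Moments)** The entries of $\Xi$ are independent, real or complex, with $\mathbb E\xi=0$, $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^4\le K$.

**(A2, Densities)** The real part of each entry, conditionally on its imaginary part, has a density bounded by $K$. Real entries with bounded densities qualify.

**(A3, White noise)** We have $n=m$, $A=I$ and $B=\sigma m^{-1/2}I$. The entries have a common law, possibly discrete, and $\sigma\ge m^{-\alpha}\|T\|$ for some $\alpha\ge0$.

Constants $C,c>0$ depend only on $K$. Under (A3) they may also depend on $\alpha$ and on the common law.

**The deterministic law.** For $z\notin\operatorname{spec}T$, set
$$H_z=B(T-z)^{-1}A,\qquad \Psi(H)=\max_{s\ge0}\big\{\log\det(I+sH^*H)-s\big\},$$
$$U(z)=\frac1m\Big(\log|\det(T-z)|^2+\Psi(H_z)\Big).\tag{4}$$
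By Lemma 4, $U$ is the potential of a probability measure $\nu=\Delta U/4\pi$ supported in $D_R$. Evaluating $U$ takes only singular values and a scalar concave maximization.

**Theorem 1.** *Assume (A1), and (A2) or (A3). Then*
$$\mathbb E\,W_2^2\big(\mu(\hat T),\nu\big)\le CR^2\,\frac{\log m}{m}.$$

The matrix $T$ may be defective, and under (A2) the noise may be degenerate or arbitrarily small. With densities, the approximation also holds at every location and scale. Define
$$\mathcal E(z)=\log|\det(\hat T-z)|^2-mU(z).$$

**Theorem 2.** *Assume (A1) and (A2). Then $\mathbb E\,e^{|\mathcal E(z)|/8}\le m^C$ for every $z\notin\operatorname{spec}T$. For every $f\in C_c^2(\mathbb C)$ and $\delta\in(0,1)$, the eigenvalues $\hat\lambda_j$ of $\hat T$ satisfy, with probability at least $1-\delta$,*
$$\Big|\sum_jf(\hat\lambda_j)-m\int f\,d\nu\Big|\le\|\Delta f\|_{L^1}\big(C\log m+\log\delta^{-1}\big).$$

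*Sketch of proof.* We have $\det(\hat T-z)=\det(T-z)\det(I+\Xi H_z)$. The mean square of the last factor is explicit and equals $e^{\Psi(H_z)}$ up to a power of $m$. The difficulty is to show that the determinant is rarely much smaller than its root mean square. We reveal the rows of $\Xi$ one at a time, in an adaptive order. When $k$ rows remain, antisymmetry of the determinant forces one of them to change the conditional mean square by a factor of variance $O(1/k)$. The total loss is therefore $\prod_k(1+C/k)\le m^{C'}$. A duality argument turns this estimate on potentials into a transport bound. Full proofs are in Appendices B and C.

**Statistical guarantees.** Theorem 1 reduces the estimation error to the deterministic bias $W_2(\nu,\mu(T))$. This bias is governed by one number $\beta\ge0$, defined by
$$\beta^2=\frac1{\pi m}\int_{\mathbb C}\Psi(H_z)\,dz.$$

**Theorem 3.** *For all $T,A,B$,*
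$$\frac{\beta^2}{2R}\le W_2\big(\nu,\mu(T)\big)\le\beta .$$
*If $T=\sum_j\lambda_jf_jg_j^*$ with $g_i^*f_j=\delta_{ij}$, then $\beta\le m^{-1/2}\sum_j\|Bf_j\|\|A^*g_j\|$.*

*Consider a sequence of models with $m\to\infty$ and bounded $R$, satisfying the assumptions of Theorem 1 with fixed constants, and with a fixed law under (A3). Then $\mathbb E\,W_2(\mu(\hat T),\mu(T))\to0$ if and only if $\beta\to0$.*

**The Spectral-Grassmann metric in high dimension.** By Theorem 1, transport between two estimated spectra measures the distance between their laws $\nu$ and $\nu'$. For Gaussian noise we can also evaluate the projector term. Call (1) *Gaussian* if $\Xi$ is standard complex Gaussian, or if $\Xi$ is standard real Gaussian and $A,B$ are real. Put $\sigma_0=\sqrt m\,s_{\min}(A)\,s_{\min}(B)$, where $s_{\min}(B)=\min_{\|u\|=1}\|Bu\|$. For white noise, $\sigma_0=\sigma$.

**Theorem 4.** *Let $\hat T,\hat T'$ be independent Gaussian models of size $m$ with $\sigma_0,\sigma'_0>0$. Then, with an absolute constant $C$,*
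$$\mathbb E\Big|d_{\mathcal S}(\hat T,\hat T')-\eta W_1(\nu,\nu')-(1-\eta)\sqrt2\Big|\le C(R+R')\sqrt{\frac{\log m}m}+\frac{CR^2}{\sigma_0^2\log m}.$$

When $R,R'$ are bounded and $\sigma_0^2\log m\to\infty$, the projector term thus tends to its maximal value, even for two estimates of the same system. The statement concerns all $m$ modes, so it does not conflict with fixed-rank guarantees.

## 4 Examples

**Pure noise.** Take $T=0$, $A=I$ and $B=m^{-1/2}I$. Then $U(z)=|z|^2-1$ on $D_1$, and $\nu$ is the circular law. Theorem 1 gives $\mathbb EW_2^2\le C\log m/m$ for any standardized i.i.d. entries with a finite fourth moment, including random signs. Conversely, the points within distance $r$ of $m$ given points have $\nu$-mass at most $mr^2$. Hence
$$W_2^2\ge\int_0^{1/m}(1-mt)\,dt=\frac1{2m},$$
and Theorem 1 is optimal up to its logarithm.

**Diagonalizable dynamics.** Take least squares with $XX^*=nI$ and $A=I$, under (A1) and (A2), so that $\sigma=\sqrt{m/n}$. Let $\bar\kappa=\frac1m\sum_j\|f_j\|\|g_j\|$ be the average eigenvalue condition number. Theorems 1 and 3 give
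$$\mathbb E\,W_2\big(\mu(\hat T),\mu(T)\big)\le\bar\kappa\sqrt{m/n}+CR\sqrt{\log m/m}.$$
No gap appears, and $\bar\kappa=1$ for normal $T$.

**A delay line.** With the same design, let $T$ be the nilpotent shift. A corner entry of $(T-z)^{-1}$ has modulus $|z|^{-m}$. Taking $s\in\{0,1\}$ gives $\Psi(H_z)\ge\log_+\big(|z|^{-2m}/(en)\big)$, and integrating gives $\beta^2\ge(en)^{-1/m}$. The least squares spectrum can therefore be consistent only if $(\log n)/m\to\infty$.

## 5 Conclusion

Under (A1) with (A2) or (A3), the spectrum of a noisy matrix follows the explicit law (4) at a nearly optimal rate, whatever its gaps, conditioning or Jordan structure. This identifies what spectral transport measures outside the perturbative regime. The results do not cover data-dependent rank truncation, or regression along a single trajectory, where the inputs depend on the noise. We also leave open whether the logarithm in Theorem 1 can be removed, and whether Theorem 4 holds for non-Gaussian noise.

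## References

- Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
- K. Bołbotowski and G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint, 2025.
- C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields*, 2022.
- P. Bourgade, H.-T. Yau and J. Yin. Local circular law for random matrices. *Probab. Theory Relat. Fields*, 2014.
- G. Cipolloni and B. Landon. Maximum of the characteristic polynomial of i.i.d. matrices. Preprint, 2024.
- A. J. Coleman. Structure of fermion density matrices. *Rev. Mod. Phys.*, 1963.
- L. Erdős and H. C. Ji. Wegner estimate and upper bound on the eigenvalue condition number of non-Hermitian random matrices. arXiv:2301.04981, 2023.
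- O. Feldheim, E. Paquette and O. Zeitouni. Regularization of non-normal matrices by Gaussian noise. arXiv:1404.3491, 2014.
- Y. Fyodorov and B. Khoruzhenko. On absolute moments of characteristic polynomials of a certain class of complex random matrices. *Commun. Math. Phys.*, 2007.
- T. Germain, R. Flamary, V. Kostic and K. Lounici. A Spectral-Grassmann Wasserstein metric for operator representations of dynamical systems. arXiv:2509.24920, 2025.
- A. Guionnet, P. M. Wood and O. Zeitouni. Convergence of the spectral measure of non normal matrices. arXiv:1110.2471, 2011.
- J. Jalowy. The Wasserstein distance to the circular law. arXiv:2111.03595, 2021.
- V. Kostic, K. Lounici, P. Novelli and M. Pontil. Sharp spectral rates for Koopman operator learning. *NeurIPS*, 2023.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- H. Nguyen and V. Vu. Random matrices: law of the determinant. *Ann. Probab.*, 2014.
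- W. Redman et al. Identifying equivalent training dynamics. *NeurIPS*, 2024.
- E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Stat.*, 2009.
- M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015a.
- M. Rudelson and R. Vershynin. Delocalization of eigenvectors of random matrices with independent entries. *Duke Math. J.*, 2015b.
- R. Sarapin. Limiting eigenvalue distribution of the general deformed Ginibre ensemble. arXiv:2409.02314, 2024.
- P. Śniady. Random regularization of Brown spectral measure. *J. Funct. Anal.*, 2002.
- T. Tao and V. Vu. Random matrices: the circular law. *Commun. Contemp. Math.*, 2008.
- T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.
- M. Vogel and O. Zeitouni. Deterministic equivalence for noisy perturbations. *Proc. AMS*, 2021.
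- P. M. Wood. Universality of the ESD for a fixed matrix plus small random noise: a stability approach. arXiv:1403.4593, 2014.
- P. Zhong. Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. arXiv:2108.09844, 2021.

## A Related work

**Limit laws.** Śniady (2002) showed that vanishing Gaussian noise can regularize a spectrum towards a Brown measure. Guionnet et al. (2011), Feldheim et al. (2014) and Wood (2014) treat polynomially small noise under conditions on $T$. Vogel and Zeitouni (2021) approximate the noisy log-determinant by discarding the small singular values of the deterministic part, assuming that there are few of them. Tao and Vu (2010) prove universality of the limit under noise of fixed size. For white noise, (4) is the known potential of the Brown measure of $T$ plus a free circular element (Zhong, 2021). We do not use this identification.

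**Rates and local laws.** For $T=0$ and entries with all moments, Jalowy (2021) proves $W_p^p\le m^{-1/2+\varepsilon}$ for $p=1$ and $p\ge2$. For complex Gaussian entries he obtains the sharp rate $m^{-1/2}$ in $W_1$, and reports the same rate in $W_2$ from the thesis of Prod'homme. In that special case these bounds are sharper than ours. Bourgade et al. (2014) prove the local circular law, and Cipolloni and Landon (2024) reach logarithmic precision for the characteristic polynomial of pure noise. For deformed matrices, Erdős and Ji (2023) give bulk estimates, and Sarapin (2024) gives a rate for averaged smooth statistics under Gaussian noise.

**Origins of the tools.** Mean squares of characteristic polynomials were compared with limiting potentials by Fyodorov and Khoruzhenko (2007), and were used to exclude outliers by Bordenave et al. (2022). Row exposure for centred determinants goes back to Girko; see Nguyen and Vu (2014). The tensor inequality in Lemma 2 is the Pauli bound (Coleman, 1963). Its use to choose the order of exposure appears to be new. Lemma 5 is a localized form of the comparison between Wasserstein and Zolotarev distances (Rio, 2009; Bołbotowski and Bouchitté, 2025), proved by a regularization in the manner of Lasry and Lions (1986). Appendix E uses the column-removal idea common in delocalization proofs, such as that of Rudelson and Vershynin (2015b).

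## B A reverse Hölder inequality for determinants

We use three published results.

**(F1)** Let $p\in\{2,4\}$, and let $\xi$ have independent centred coordinates with variance one and $2p$-th moments at most $K'$. Then $\mathbb E|\xi^*Q\xi-\operatorname{tr}Q|^p\le C_{K'}\|Q\|_F^p$ for every matrix $Q$ (Bai and Silverstein, 2010, Lemma B.26). Direct expansion also gives $\mathbb E|v^*\xi|^p\le C_{K'}\|v\|^p$.

**(F2)** If independent real variables $\xi_j$ have densities at most $K$ and $v$ is a real unit vector, then $\sum_jv_j\xi_j$ has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015a, Theorem 1.2).

**(F3)** Let $\Xi$ be $m\times m$ with i.i.d. entries from a fixed law of finite nonzero variance. For all $a_1,a_2>0$ there are $b,C$ such that $\mathbb P(\|(M+\Xi)^{-1}\|\ge m^b)\le Cm^{-a_2}$ for every deterministic $M$ with $\|M\|\le m^{a_1}$ (Tao and Vu, 2008, Theorem 2.1).

**Lemma 1 (mean square).** *Under (A1), $Z(H)=\mathbb E|\det(I+\Xi H)|^2$ satisfies*
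$$e^{\Psi(H)}\le Z(H)\le4m^2e^{\Psi(H)}.$$
*If $\|H\|_F<1$, then $\Psi(H)=0$ and $Z(H)\le(1-\|H\|_F^2)^{-1}$.*

*Proof.* By Cauchy–Binet, $\det(I+\Xi H)=\sum_{|S|=|J|}\det\Xi_{S,J}\det H_{J,S}$. Products of entries of $\Xi$ over distinct sets of positions are orthonormal. Hence the minors of $\Xi$ are orthogonal, and those of size $k$ have mean square $k!$. Put $e_k=\sum_{|S|=|J|=k}|\det H_{J,S}|^2$, so that $\det(I+sH^*H)=\sum_{k\le m}e_ks^k$. Then
$$Z(H)=\sum_{k=0}^mk!\,e_k=\int_0^\infty e^{-s}\det(I+sH^*H)\,ds.$$
The determinant increases with $s$, so integrating from the maximizer in $\Psi$ to infinity gives the lower bound.

For $k\ge1$, Stirling's bound gives $k!\,e_k\le e\sqrt k\,e^{-k}k^ke_k\le e\sqrt m\,e^{\Psi(H)}$. Also $e_0=1\le e^{\Psi(H)}$. Summing gives the upper bound. The last claims follow from $\det(I+sH^*H)\le e^{s\|H\|_F^2}$. ∎

Now fix $M\in\mathbb C^{m\times m}$ and $H\in\mathbb C^{n\times m}$. Let $\Lambda\subset[m]$ be a nonempty set of *hidden* rows of $\Xi$, and fix arbitrary values for the other rows. Let $Z_\Lambda$ be the mean of $|\det(M+\Xi H)|^2$ over the hidden rows.

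**Lemma 2 (some row has small influence).** *Assume (A1). For each $i\in\Lambda$, giving row $i$ the value $\xi\in\mathbb C^n$ changes $Z_\Lambda$ into $\|a_i+L_i\xi\|^2$. The vector $a_i$ and the matrix $L_i$ depend only on $M$, $H$ and the fixed rows, and*
$$\|a_i\|^2+\|L_i\|_F^2=Z_\Lambda,\qquad\sum_{i\in\Lambda}\|L_i\|^2\le Z_\Lambda .$$

*Proof.* Absorb the fixed rows of $\Xi H$ into $M$. For $S\subset\Lambda$ and $\tau\in[n]^S$, let $\psi_S(\tau)$ be the determinant of $M$ after replacing row $l$ by row $\tau_l$ of $H$, for each $l\in S$. By multilinearity and orthonormality,
$$\det(M+\Xi H)=\sum_{S\subset\Lambda}\sum_\tau\psi_S(\tau)\prod_{l\in S}\Xi_{l\tau_l},\qquad Z_\Lambda=\sum_{S\subset\Lambda}\|\psi_S\|^2 .$$
Once row $i$ equals $\xi$, the monomial indexed by $S\subset\Lambda\setminus\{i\}$ and $\tau$ has coefficient
$$\psi_S(\tau)+\sum_j\psi_{S\cup\{i\}}(\tau,j)\,\xi_j.$$
This defines $a_i$ and $L_i$ and proves the first identity. It also gives $\|L_iv\|^2=\sum_{S\ni i}\|\iota_v\psi_S\|^2$, where $\iota_v$ contracts slot $i$ with $v$.

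Each tensor $\psi_S$ is antisymmetric, because exchanging two indices exchanges two rows. We claim that, for unit $v$,
$$\|\iota_v\psi_S\|^2\le\|\psi_S\|^2/|S|.$$
Applying one unitary change of basis in all slots preserves norms and antisymmetry, so we may take $v$ to be the first basis vector. The left side is then the squared mass of the entries that have index 1 in slot $i$. This mass is the same for each of the $|S|$ slots, and no nonzero entry has index 1 in two slots. The claim follows, and
$$\sum_{i\in\Lambda}\|L_i\|^2\le\sum_{i\in\Lambda}\sum_{S\ni i}\frac{\|\psi_S\|^2}{|S|}\le Z_\Lambda.\qquad∎$$

**Lemma 3 (revealing one row).** *Let the coordinates of $\xi$ satisfy (A1). Let $Y=\|a+L\xi\|^2$ have mean one, and put $\theta=\|L\|^2$. Then*
$$\mathbb P(Y<\tfrac1{16})\le C\theta^2,\qquad\mathbb E\max(Y,\tfrac1{16})^{-1/8}\le1+C\theta.$$
*Under (A2), also $\mathbb EY^{-1/8}\le1+C\theta$.*

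*Proof.* We may assume $\theta>0$. For arbitrary $a,L$, we have $\mathbb EY=\|a\|^2+\|L\|_F^2$ and
$$Y-\mathbb EY=2\operatorname{Re}(a^*L\xi)+\xi^*L^*L\xi-\operatorname{tr}L^*L.$$
Thus (F1) gives
$$\mathbb E|Y-\mathbb EY|^p\le C\big(\|L\|^2\,\mathbb EY\big)^{p/2}.\tag{5}$$
This holds for $p=2$ under (A1), and for $p=4$ when the coordinates are bounded by a constant. For all $y\ge0$,
$$\max(y,\tfrac1{16})^{-1/8}\le1-\tfrac18(y-1)+C(y-1)^2.$$
Together with (5), this proves the second claim.

For the first claim, suppose first that $\|a\|^2\ge\frac12$. With $v=L^*a/\|a\|$ we have $\sqrt Y\ge\|a\|-|v^*\xi|$ and $\|v\|^2\le\theta$. The event $Y<\frac1{16}$ forces $|v^*\xi|>0.4$, which has probability at most $C\theta^2$ by the fourth moment.

Otherwise, the numbers $q_j=\|Le_j\|^2\le\theta$ have sum in $[\frac12,1]$. Let $S=\{j:|\xi_j|^2\le4K\}$. Each $j$ belongs to $S$ with probability at least $\frac34$. By Hoeffding's inequality, $\sum_{j\in S}q_j\ge\frac14$ except with probability $e^{-1/(32\theta)}\le C\theta^2$.

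Condition on such an $S$ and on the coordinates outside it. The remaining coordinates are independent and bounded by $2\sqrt K$. Their second moments lie in $[\frac34,\frac43]$ and their means have modulus at most $\frac16$, so their variances lie in $[\frac12,\frac43]$. The conditional mean $E'$ of $Y$ is therefore at least $\frac18$. After standardizing these coordinates, (5) with $p=4$ bounds the conditional probability of $Y<\frac1{16}$ by $C(\theta/E')^2\le C\theta^2$.

Finally, assume (A2). Projecting on a top left singular vector of $L$ gives $\sqrt Y\ge|w+\sqrt\theta\,v^*\xi|$ for a scalar $w$ and a unit vector $v$. One of $\operatorname{Re}v$ and $\operatorname{Im}v$ has norm at least $2^{-1/2}$. Conditioning on $\operatorname{Im}\xi$ and applying (F2) gives $\mathbb P(Y<t)\le4K\sqrt{t/\theta}$. Hence, for $t\le\frac1{16}$,
$$\mathbb P(Y<t)\le(C\theta^2)^{3/5}\big(4K\sqrt{t/\theta}\big)^{2/5}\le C\theta\,t^{1/5}.$$
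Since $\frac15>\frac18$, summing over dyadic $t$ gives $\mathbb E[Y^{-1/8};Y<\frac1{16}]\le C\theta$. Adding the second claim finishes the proof. ∎

**Proposition 1.** *Assume (A1) and (A2). For all $M,H$ such that $Z=\mathbb E|\det(M+\Xi H)|^2>0$,*
$$\mathbb E\,|\det(M+\Xi H)|^{-1/4}\le m^CZ^{-1/8}.$$

*Proof.* Start with all rows hidden. When $k$ rows are hidden, let $Z_k$ be the current value of $Z_\Lambda$. Reveal the row with the smallest $\|L_i\|$, breaking ties by index. Each choice depends only on rows already revealed, so the hidden rows keep their original product law.

By Lemma 2, the ratio $Z_{k-1}/Z_k$ is conditionally of the form in Lemma 3, with $\theta\le1/k$. It is therefore positive almost surely, and
$$\mathbb EZ_{k-1}^{-1/8}\le(1+C/k)\,\mathbb EZ_k^{-1/8}.$$
We have $Z_m=Z$, $Z_0=|\det(M+\Xi H)|^2$ and $\prod_{k\le m}(1+C/k)\le(em)^C$. Since $m\ge2$, the result follows after enlarging $C$. ∎

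## C Proofs of Theorems 1 and 2

### C.1 The law and the local estimate

**Lemma 4.** *The function $U$ extends to the potential of a probability measure $\nu$ supported in $D_R$.*

*Proof.* By the Schur complement formula,
$$\det(T-z)\det(H_z)_{J,S}=\pm\det\begin{pmatrix}T-z&A_{\cdot,S}\\B_{J,\cdot}&0\end{pmatrix},$$
which is a polynomial in $z$. For each $s\ge0$, the function $P(z,s)=|\det(T-z)|^2\det(I+sH_z^*H_z)$ is thus a sum of squared moduli of polynomials. Its logarithm is therefore subharmonic.

As a function of $s$, $P$ is a polynomial of degree at most $m$ with nonnegative coefficients. Hence $e^{mU}=\max_{0\le s\le m}e^{-s}P(\cdot,s)$ is continuous, and $U$ is subharmonic.

For $|z|>R$,
$$\|H_z\|_F\le\frac\sigma{|z|-\|T\|}\le\frac R{|z|}<1,\tag{6}$$
so $U=U_{\mu(T)}$ there. Thus $\nu=\Delta U/4\pi$ is a finite positive measure on $D_R$. The function $U-U_\nu$ is harmonic on $\mathbb C$ and equals $(1-\nu(\mathbb C))\log|z|^2+o(1)$ at infinity. The mean value property forces $\nu(\mathbb C)=1$, and the maximum principle gives $U=U_\nu$. ∎

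**Proof of Theorem 2.** We have $\mathcal E(z)=\log|\det(I+\Xi H_z)|^2-\Psi(H_z)$. Lemma 1 gives, under (A1) alone,
$$\mathbb Ee^{\mathcal E(z)}\le4m^2.\tag{7}$$
Proposition 1 and Lemma 1 give $\mathbb Ee^{-\mathcal E(z)/8}\le m^C$. These two bounds prove the first claim.

By (3), the error in the second claim is $\frac1{4\pi}\int\Delta f\,\mathcal E\,dz$. Let $V$ be the average of $|\mathcal E|$ under the probability density $|\Delta f|/\|\Delta f\|_{L^1}$. Jensen's inequality gives $\mathbb Ee^{V/8}\le m^C$. Markov's inequality and $8<4\pi$ conclude the proof. ∎

### C.2 From potentials to transport

**Lemma 5.** *Let $\mu,\nu$ be compactly supported probability measures with $\nu(D_R)=1$. Then, with an absolute constant $C$,*
$$W_2^2(\mu,\nu)\le C\int_{D_{4R}}|U_\mu-U_\nu|\,dz+4\int_{|z|>3R}|z|^2d\mu .$$

*Proof.* By Kantorovich duality, $W_2^2=\int\varphi\,d\mu-\int\psi\,d\nu$, where $\psi$ is continuous on $\operatorname{supp}\nu$, $\min\psi=0$, and
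$$\varphi(x)=\min_{y\in\operatorname{supp}\nu}\{\psi(y)+|x-y|^2\}\ge0.$$
Set $F(w)=2|w|^2+\min_y\{\psi(y)+2|w-y|^2\}$, and let $\check F$ be its largest convex minorant.

The function $F-4|\cdot|^2$ is concave. For every $v$, the convex function
$$w\mapsto\tfrac12\big(\check F(w+v)+\check F(w-v)\big)-4|v|^2$$
therefore lies below $F$, and hence below $\check F$. So $\check F-4|\cdot|^2$ is concave as well. It follows that $h=\check F-2|\cdot|^2$ has a 4-Lipschitz gradient.

Since $|x-y|^2\le2|x-w|^2+2|w-y|^2$, the affine function $w\mapsto\varphi(x)-2|w-x|^2+2|w|^2$ lies below $F$, and hence below $\check F$. Evaluating at $w=x$ gives $h\ge\varphi$. From $\check F\le F$ we get $h\le\psi$ on $\operatorname{supp}\nu$, and $h(w)\le2(|w|+R)^2$ everywhere. In particular,
$$W_2^2\le\int h\,d(\mu-\nu).$$

Because $h\ge0$ has a 4-Lipschitz gradient, $|\nabla h|^2\le8h$. Take a smooth cutoff $0\le\chi\le1$ at scale $R$, equal to one on $D_{3R}$ and supported in $D_{4R}$. Then $|\Delta(\chi h)|\le C$ and $(1-\chi)h\le4|z|^2\mathbf 1_{|z|>3R}$. Apply (3) to $\chi h$. ∎

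**Lemma 6 (outliers).** *Under (A1), the expected number of eigenvalues of $\hat T$ outside $D_{3R}$ is at most one, and*
$$\mathbb E\sum_{|\hat\lambda_j|>3R}|\hat\lambda_j|^2\le CR^2\log m.$$

*Proof.* Let $\mathcal J(r)=\sum_j\log_+(|\hat\lambda_j|^2/r^2)$ for $r\ge2R$. By Jensen's formula, $\mathcal J(r)$ is the average of $\log|\det(I+\Xi H_z)|^2$ over the circle $|z|=r$. Jensen's inequality, Lemma 1 and (6) give
$$\mathbb E\mathcal J(r)\le-\log(1-R^2/r^2)\le2R^2/r^2.$$
Each outlier contributes at least $\log\frac94>\frac12$ to $\mathcal J(2R)$, which proves the first claim.

Put $r_1=3mR$. For $3R<x\le r_1$ we have $\int_{2R}^{r_1}\log_+(x^2/r^2)\,r\,dr\ge cx^2$. Eigenvalues with modulus in this range thus contribute at most
$$C\int_{2R}^{r_1}\mathbb E\mathcal J(r)\,r\,dr\le CR^2\log m.$$
By Schur's inequality, the larger ones contribute at most $r_1^{-2}\mathbb E\|\hat T\|_F^4$. Now $\mathbb E\|\hat T\|_F^2=\|T\|_F^2+\|A\|_F^2\|B\|_F^2\le mR^2$. Applying (5) to all entries of $\Xi$ gives $\mathbb E\|\hat T\|_F^4\le Cm^2R^4$, so this contribution is at most $CR^2$. ∎

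### C.3 Main proof

Since $U_{\mu(\hat T)}-U_\nu=\mathcal E/m$, Lemmas 5 and 6 reduce Theorem 1 to
$$\mathbb E\int_{D_{4R}}|\mathcal E(z)|\,dz\le CR^2\log m.\tag{8}$$
Under (A2), this follows from Theorem 2. Assume now (A3). By (7), only the negative part $\mathcal E_-$ needs a bound. Fix $z\in D_{4R}\setminus\operatorname{spec}T$.

**Repairing bad rows.** Run the exposure of Proposition 1 for $\det(I+\Xi H_z)$, with one change. If a revealed row gives a ratio $Z_{k-1}/Z_k<\frac1{16}$, replace it by the first vector in $\{\pm1\}^m$ that gives a ratio at least one. Such a vector exists because the ratio has mean one over uniform signs. Continue with the replaced row fixed.

Let $\Xi'$ be the resulting matrix and $N$ the number of replacements. Every ratio is now at least $\max(Y,\frac1{16})$, where $Y$ is the ratio before repair. Lemmas 1–3 give
$$\mathbb EN\le\sum_kC/k^2\le C,\qquad\mathbb E|\det(I+\Xi'H_z)|^{-1/4}\le m^Ce^{-\Psi(H_z)/8}.$$
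By Jensen's inequality, $\mathbb E\big(\Psi(H_z)-\log|\det(I+\Xi'H_z)|^2\big)_+\le C\log m$.

**Undoing the repairs.** The matrix $M=H_z^{-1}$ has norm at most $10m^{\alpha+1/2}\le m^{\alpha+4}$. By (F3) and Markov's inequality, there is a constant $b$ such that the event
$$\Omega_z=\{\|(M+\Xi)^{-1}\|\le m^b,\ \|\Xi\|_F\le m^3\}$$
has probability at least $1-Cm^{-4}$. On this event, $\Xi'-\Xi$ has rank at most $N$ and norm at most $2m^3$, so
$$|\det(M+\Xi')|\le(1+2m^{b+3})^N|\det(M+\Xi)|.$$
Multiplying by $|\det H_z|$ and taking logarithms gives $\mathbb E[\mathcal E_-(z);\Omega_z]\le C\log m$.

**The exceptional event.** On $D_{4R}$ we have $U\le\log(25R^2)$, so
$$\mathcal E_-(z)\le\sum_j\log_+\big(25R^2/|z-\hat\lambda_j|^2\big).$$
The right side always has $L^2(dz)$ norm at most $CmR$. By Cauchy–Schwarz,
$$\int_{D_{4R}}\mathbb E[\mathcal E_-(z);\Omega_z^c]\,dz\le CmR\,(R^2m^{-4})^{1/2}\le CR^2.$$
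This proves (8), and hence Theorem 1. ∎

## D Proof of Theorem 3

**Two-sided bound.** The function $U-U_{\mu(T)}=\Psi(H_z)/m$ is nonnegative, integrable and supported in $D_R$. By (3), for every smooth $F$,
$$\int F\,d(\nu-\mu(T))=\frac1{4\pi m}\int\Delta F\;\Psi(H_z)\,dz.$$
The left side is therefore nonnegative for smooth convex $F$, and by mollification for all convex $F$. For $F=|z|^2$ it equals $\beta^2$. This function is $2R$-Lipschitz on $D_R$, so $\beta^2\le2R\,W_2(\nu,\mu(T))$.

For the upper bound, write $W_2^2=\int\varphi\,d\nu-\int\psi\,d\mu(T)$ with $\varphi(x)=\min_{y\in\operatorname{spec}T}\{\psi(y)+|x-y|^2\}$. Then $\varphi\le\psi$ on $\operatorname{spec}T$, and $|x|^2-\varphi(x)$ is convex. Hence
$$W_2^2\le\int\varphi\,d(\nu-\mu(T))\le\int|x|^2\,d(\nu-\mu(T))=\beta^2.$$
The consistency criterion follows from these bounds, Theorem 1 and the triangle inequality.

**Diagonalizable matrices.** Let $\hat T_k$ be the complex Gaussian model built from $T\otimes I_k$, $k^{-1/2}A\otimes I_k$ and $B\otimes I_k$. It has the same $R$ as the original model. It also has the same $\nu$, because $\Psi(k^{-1/2}H\otimes I_k)=k\Psi(H)$. By Theorem 1,
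$$\mathbb E\int|z|^2d\mu(\hat T_k)\to\int|z|^2d\nu\qquad(k\to\infty).$$
Let $V=(f_1,\dots,f_m)$. Conjugating by $V\otimes I_k$ and applying Schur's inequality gives
$$\mathbb E\int|z|^2d\mu(\hat T_k)\le\int|z|^2d\mu(T)+\frac1m\|V^{-1}A\|_F^2\|BV\|_F^2.$$
Therefore $m\beta^2\le\big(\sum_j\|A^*g_j\|^2\big)\big(\sum_j\|Bf_j\|^2\big)$. Replace $(f_j,g_j)$ by $(t_jf_j,g_j/t_j)$ and take the infimum over $t_j>0$. This infimum is $\big(\sum_j\|Bf_j\|\|A^*g_j\|\big)^2$. ∎

## E Proof of Theorem 4

The Gaussian matrix $A\Xi B$ has covariance at least $\sigma_0^2/m$ times the identity. We may therefore write
$$\hat T=T_1+\sigma_0m^{-1/2}G,\tag{9}$$
where $G$ is an $m\times m$ standard real or complex Gaussian matrix independent of $T_1$. In particular $\hat T$, and likewise $\hat T'$, has simple spectrum almost surely.

**Proposition 2.** *For all deterministic unit vectors $u_1,\dots,u_m$, the unit right eigenvectors $f_j$ of $\hat T$ satisfy*
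$$\mathbb E\,\frac1m\sum_j\max_k|u_k^*f_j|^2\le\frac{CR^2}{\sigma_0^2\log m}.$$

*Proof.* Rescale so that $R=1$; then $\sigma_0\le1$. The left side is at most one, so we may assume that $m$ is large and $\sigma_0^2\log m\ge1$. In the real case, replace the $u_k$ by their normalized nonzero real and imaginary parts. This at most doubles their number and costs a factor two.

Put $t=m^{-1/2}$ and $\varepsilon=m^{-1/8}$. Fix a $\sqrt t$-net of $D_3$ with at most $C\sqrt m$ points, and define
$$\hat\mu=\mu(\hat T),\qquad q(z)=\int\frac{d\hat\mu(w)}{|w-z|^2+\varepsilon^2}.$$
For a net point $z$, let $Y=\hat T-z$. For a unit vector $u$, taken real in the real case, let $y=Yu$ and $Y_\perp=Y(I-uu^*)$. By (9), $y=y_0+\sigma_0m^{-1/2}\zeta$, where $\zeta$ is a standard Gaussian vector independent of $(y_0,Y_\perp)$.

**From eigenvalues to singular values.** Take $u$ to be a coordinate vector. The distance from that column of $Y$ to the span of the others is below $\delta$ with probability at most $C\delta\sqrt m/\sigma_0$. The least singular value is at least $m^{-1/2}$ times the smallest such distance. So, except with probability $C/m$, all singular values $s_i$ of $Y$ exceed $m^{-5}$, at every net point.

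For $s\ge m^{-5}$ we have $\log(1+\varepsilon^2/s^2)\le C\varepsilon^2/(s^2+t)$. This is immediate when $s^2\ge t$, and otherwise follows from $\log(1+m^{10})\le Cm^{1/4}$. Weyl's majorant theorem, applied to $Y^{-1}$, now gives
$$m\varepsilon^2q(z)\le\sum_j\log\Big(1+\frac{\varepsilon^2}{|\hat\lambda_j-z|^2}\Big)\le\sum_i\log\Big(1+\frac{\varepsilon^2}{s_i^2}\Big)\le C\varepsilon^2\operatorname{tr}(YY^*+t)^{-1}.\tag{10}$$

**From singular values to overlaps.** Let $Q=(Y_\perp Y_\perp^*+t)^{-1}\succeq(YY^*+t)^{-1}$. As a function of $\zeta$, the norm $\|Q^{1/2}y\|$ is $m^{-1/4}$-Lipschitz and has mean square at least $\sigma_0^2\operatorname{tr}Q/m$. By Gaussian concentration, it is at least $(\sigma_0^2\operatorname{tr}Q/m)^{1/2}-1$, except with probability $e^{-c\sqrt m}$. Combining this with (10) and a union bound, we obtain
$$1+y^*Qy\ge c\,\sigma_0^2\,q(z)$$
for all net points and all $u=u_k$, except with probability $C/m$.

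Write any vector as $f=(u^*f)u+f_\perp$. The ridge identity $\min_v\{\|y+Y_\perp v\|^2+t\|v\|^2\}=t\,y^*Qy$ gives
$$\|Yf\|^2+t\|f\|^2\ge t\,|u^*f|^2(1+y^*Qy).$$
For $\hat\lambda_j\in D_3$, take $f=f_j$ and a net point $z$ within $\sqrt t$ of $\hat\lambda_j$. The left side is then at most $2t$. Also $q(z)\ge q(\hat\lambda_j)/3$, because $\sqrt t\le\varepsilon$. Hence
$$\max_k|u_k^*f_j|^2\le\frac C{\sigma_0^2\,q(\hat\lambda_j)}.\tag{11}$$

**Averaging over eigenvalues.** Let $\ell=\lfloor\log_2(1/\varepsilon)\rfloor$, and let $\square_k(z)$ be the half-open dyadic square of side $2^{-k}$ containing $z$. Summing a geometric series gives
$$\sum_{k=1}^\ell4^k\mathbf 1_{w\in\square_k(z)}\le\frac4{|w-z|^2+\varepsilon^2}.$$
Integrate in $w$ and use the inequality between arithmetic and harmonic means to get
$$\frac1{q(z)}\le\frac4{\ell^2}\sum_{k=1}^\ell\frac{4^{-k}}{\hat\mu(\square_k(z))}.$$
At most $C4^k$ squares of side $2^{-k}$ meet $D_3$. Thus $\int_{D_3}q^{-1}d\hat\mu\le C/\ell\le C/\log m$.

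Now average (11) over $j$. The exceptional events and, by Lemma 6, the eigenvalues outside $D_3$ add at most $C/m$ to the expectation. ∎

**Main proof.** For $x\in[0,1]$ we have $\sqrt2(1-x)\le\sqrt{2-2x}\le\sqrt2$. By (2),
$$0\le\eta W_1\big(\mu(\hat T),\mu(\hat T')\big)+(1-\eta)\sqrt2-d_{\mathcal S}(\hat T,\hat T')\le\frac{\sqrt2}m\sum_j\max_k|f_j^*f'_k|^2.$$
Condition on $\hat T'$ and apply Proposition 2 to the right side. Finally, the triangle inequality, $W_1\le W_2$ and Theorem 1 give
$$\mathbb E\big|W_1(\mu(\hat T),\mu(\hat T'))-W_1(\nu,\nu')\big|\le C(R+R')\sqrt{\log m/m}.\qquad∎$$
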